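\documentclass[letterpaper, 11pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Lower bounds on size of branch-and-bound trees\\ for every formulation of the lot-sizing problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that every formulation of the $n$-period lot-sizing problem with $m$ inequalities requires, for some costs, a branch-and-bound tree with $2^{\Omega(n^2/m)}$ nodes, even with general split disjunctions on the setup variables. This is tight up to a factor $\log(m/n)$ in the exponent. If the formulation has arbitrary additional binary variables and the tree branches on single variables, then $2^{\Omega(n/(\sqrt m\log^2 n))}$ nodes are still required.
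\end{abstract}

\section{Introduction}

\subsection{Branch-and-bound procedure}
Solving a problem by branch-and-bound~\cite{LD} involves two choices: a mixed integer linear program (MILP) that models the problem, and a tree of disjunctions. Following Dey and Shah~\cite{DS}, we call a tree \emph{simple} if it branches on single variables. We call it \emph{general} if it may branch on any split disjunction
$$(\pi^\top y\le \pi_0)\vee(\pi^\top y\ge \pi_0+1),$$
where $y$ is a vector of integer variables and $\pi,\pi_0$ are integral. A tree \emph{solves} a minimization instance if the linear program at each leaf is infeasible or has value at least the optimal value of the instance.

When trees are too large, the usual remedy is to change the formulation. This paper determines how far that remedy can go for lot-sizing.

\paragraph{Upper bounds on size of branch-and-bound trees.}
Reformulation can be very powerful. The paper~\cite{DDMS} shows that every binary program has an extended formulation, possibly of exponential size, with a tree of linear size. The effect of additional binary variables on branching is studied in~\cite{DGH}. For pure integer programs, general trees can imitate cutting-plane proofs~\cite{SP,BCDJ}.

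\paragraph{Lower bounds on size of branch-and-bound trees.}
Exponential lower bounds for simple trees go back to~\cite{Jer,Chv}. For general trees, exponential bounds are given in~\cite{DT,DDM,DS}, and sub-exponential bounds for compact pure integer programs in~\cite{GP}. Each of these results concerns one particular formulation.

Bounds that hold for all formulations are known for the number of inequalities needed without branching~\cite{Yan,FMPTW}, and for the number of integer variables~\cite{HWZ,CWZ}. The latter rest on the convex hull having no small extended formulation. We prove exponential bounds on tree size for a problem whose convex hull has an extended formulation of quadratic size.

\subsection{Lot-sizing problem}
Fix demands $d_1,\dots,d_n>0$. Write $d_{i,j}=d_i+\dots+d_j$ and $[n]=\{1,\dots,n\}$. Given unit costs $p\ge0$ and setup costs $f\ge 0$, the lot-sizing problem is
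\begin{subequations}\label{ls}
\begin{align}
\min\quad&\sum_{i=1}^n p_ix_i+\sum_{i=1}^n f_iy_i\\
&\sum_{i=1}^j x_i\ge d_{1,j}\ \text{ for } j\in[n-1],\qquad \sum_{i=1}^n x_i=d_{1,n},\label{flow}\\
&0\le x_i\le d_{i,n}\,y_i,\quad 0\le y_i\le 1\ \text{ for } i\in[n],\label{bounds}\\
&y\in\mathbb Z^n.
\end{align}
\end{subequations}
Let $X$ be its feasible set. A \emph{plan} is a point of $X$ in which every setup period produces exactly the demand arising from that period until just before the next setup. A plan is determined by $y$, and some plan is always optimal~\cite{WW}.

Dynamic programming solves \eqref{ls} in time $O(n\log n)$~\cite{AP,FT,WHK}. The convex hull of $X$ is described by \eqref{flow}--\eqref{bounds} and the $(\ell,S)$ inequalities~\cite{BVW}. The facility location~\cite{KB} and shortest path~\cite{EM} formulations need no branching, but they have size $\Theta(n^2)$. Since this is often too large in applications, Van Vyve and Wolsey~\cite{VW} proposed truncated formulations that give up strength to save size.

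Dey and Shah~\cite{DS} showed that formulation \eqref{ls}, which has size $O(n)$, can require a general tree with $2^{n/2-1}$ leaves. Their result leaves open whether the fault lies with branch-and-bound or only with \eqref{ls}. For instance, a formulation of size $O(n\log n)$, modeled on the fast algorithms, might always have small trees. We show that no such formulation exists.

A \emph{formulation} is a system of linear equations and inequalities in variables $(x,y,w)$, in which $y$ and possibly some of the additional variables $w$ are declared binary. We require that $(x,y)\in X$ for every feasible solution, and that every plan extends to a feasible solution. Its \emph{size} is the number of inequalities, including the two bounds on each binary variable. The coefficients may depend on the demands in any way, but not on the costs. The tree may depend on both. Logarithms are to base $2$.

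\begin{theorem}\label{thm:1}
There is an absolute constant $\gamma>0$ such that the following holds for all demands and all $n\le m\le\gamma n^2$. For every formulation of size at most $m$, there are costs for which any general branch-and-bound tree that branches on $y$ and solves the instance has more than $2^{\gamma n^2/m}$ leaf nodes.
\end{theorem}

The costs come from an explicit distribution that does not depend on the formulation, and all but an exponentially small fraction of them are hard. For unit demands they are integers between $0$ and $n$.

Thus every formulation of linear size needs $2^{\Omega(n)}$ nodes, and trees of polynomial size need $\Omega(n^2/\log n)$ inequalities. The case of a single node shows that the formulations of~\cite{KB,EM} have optimal size up to a constant factor. A truncated facility location formulation, in the spirit of~\cite{VW}, nearly attains the bound over the whole range.

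\begin{theorem}\label{thm:2}
For all demands and every $b\in[n]$, there is a formulation of size $O(nb)$, whose only binary variables are $y$, such that for all costs some simple branch-and-bound tree with at most $(b+1)^{n/b}$ leaf nodes solves the instance.
\end{theorem}

Let $T(n,m)$ be the worst-case size of a smallest general tree branching on $y$, for the best formulation of size at most $m$. For $m$ between a large constant times $n$ and $\gamma n^2$, the two theorems give
$$\Omega\!\left(\frac{n^2}{m}\right)\ \le\ \log T(n,m)\ \le\ O\!\left(\frac{n^2}{m}\,\log\frac mn\right).$$

A modeler may also introduce new binary variables for the solver to branch on. These can encode any function of the plan, but they do not remove the difficulty.

\begin{theorem}\label{thm:3}
There is an absolute constant $\delta>0$ such that the following holds for all demands and all $2\le n\le m\le\delta^2n^2/\log^4 n$. For every formulation of size at most $m$, there are costs for which any simple branch-and-bound tree that solves the instance, branching on any of the binary variables, has more than $2^{\delta n/(\sqrt m\,\log^2 n)}$ leaf nodes.
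\end{theorem}

So for fixed $\varepsilon>0$, no mixed binary formulation of size $n^{2-\varepsilon}$ can be solved in polynomial time by branching on variables.

The restrictions on branching cannot both be dropped: general splits on additional binary variables can give small trees (Remark~\ref{rem:both}). Cuts from a list fixed in advance are covered, by counting the list in $m$. Cuts chosen freely after seeing the costs are not. We do not know whether the factor $\log(m/n)$ is needed, or whether the exponent in Theorem~\ref{thm:3} can be raised to that of Theorem~\ref{thm:1}.

\section{Proof of Theorem~\ref{thm:1}}\label{sec:1}

Fix a formulation, and let $Q$ be its linear relaxation. Let $\sigma_1,\dots,\sigma_m$ be the slacks of its inequalities, repeating one if necessary. Fix one feasible extension of each plan, and regard the plan as that point of $Q$.

As in~\cite{DS}, our instances have exponentially many optimal plans. A small tree puts many of them in one leaf. We show that the dual solution at such a leaf must derive many independent random $(\ell,S)$ inequalities at once from the inequalities of $Q$. We also show that $m$ inequalities are very unlikely to suffice for this.

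\subsection{The instances}
Let $b=\lceil 3072\,m/n\rceil$ and $k=\lfloor n/(2b+1)\rfloor$. For small $\gamma$ we have $3b\le n$. Hence $k\ge n/(6b)$, and
\begin{equation}\label{param}
m\le \frac{kb^2}{512},\qquad k\ge\frac{n^2}{20000\,m}.
\end{equation}
Divide the first $k(2b+1)$ periods into $k$ \emph{blocks} of consecutive periods, and number the positions in each block $0,1,\dots,2b$.

Each block $t$ gets a \emph{type} $\alpha_t=(S_t,\ell_t)$, where $S_t\subseteq[b]$ and $\ell_t\in[b]$. We identify $S_t$ with the periods in those positions of block $t$, and let $L_t$ be the period in position $b+\ell_t$. Define
$$g_t(x,y)=\sum_{i\le L_t,\ i\notin S_t}x_i+\sum_{i\in S_t}d_{i,L_t}\,y_i-d_{1,L_t}.$$
Then $g_t\ge0$ is an $(\ell,S)$ inequality of~\cite{BVW}. Up to an additive constant, which we ignore, our objective is $\sum_tg_t$. Explicitly,
$$p_i=|\{t: i\le L_t,\ i\notin S_t\}|,\qquad f_i=\begin{cases}d_{i,L_t}&\text{if } i\in S_t\text{ for some } t,\\ 0&\text{otherwise.}\end{cases}$$
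Let $\mu$ be the following distribution of a type. With probability $1/2$ take the \emph{neutral} type $(\emptyset,b)$. Otherwise choose $S_t\subseteq[b]$ and $\ell_t\in[b]$ uniformly and independently. In this section the types are drawn independently from $\mu$.

In the lower bounds we use only plans with a setup in position $0$ of each block and in each period after the last block. Such a plan is given by one \emph{pattern} $P_t\subseteq[2b]$ per block, which lists the other setups of the block. The \emph{base} pattern and the \emph{test} patterns are
$$P^0=\{b+1,\dots,2b\},\qquad P^{ij}=\{i\}\cup\{b+j,\dots,2b\}\quad\text{for } i,j\in[b].$$

\begin{claim}\label{cl:opt}
We have $g_t\ge0$ on $X$, and a point of $X$ is optimal if and only if all $g_t$ vanish. For a plan with pattern $P_t$ in block $t$:
\begin{enumerate}[label=(\alph*)]
\item If $P_t\cap S_t=\emptyset$ and $P_t\supseteq\{b+\ell_t+1,\dots,2b\}$, then $g_t=0$. This includes $P^0$, and $P^{ij}$ for $i\notin S_t$, $j\le\ell_t$.
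\item If $P_t\cap[b+\ell_t]=\{i\}$ with $i\in S_t$, then $g_t=0$. This includes $P^{ij}$ for $i\in S_t$, $j>\ell_t$.
\item If $P_t=P^{i\ell_t}$ with $i\in S_t$, then $g_t>0$.
\end{enumerate}
Moreover, the value of $g_t$ does not depend on the patterns of the other blocks.
\end{claim}
\begin{proof}
If $S_t$ contains no setup, then $g_t\ge0$ by \eqref{flow}--\eqref{bounds}. Otherwise let $i$ be the first setup in $S_t$. The periods before $i$ that lie outside $S_t$ produce at least $d_{1,i-1}$, and the term $d_{i,L_t}y_i$ supplies the rest of $d_{1,L_t}$. Again $g_t\ge 0$.

Let $e$ be the stock at the end of period $L_t$, so that
$$g_t=e+\sum_{i\in S_t}(d_{i,L_t}y_i-x_i).$$
No stock enters or leaves a block, so this does not depend on other blocks. In case (a) every term is zero. In case (b) we have $x_i=d_{i,L_t}+e$. In case (c) we have $e=0$ and $x_i=d_{i,L_t-1}$, so $g_t=d_{L_t}>0$. Finally, using $P^0$ in every block makes all $g_t$ vanish, which gives the optimality criterion.
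\end{proof}

\subsection{A covering bound}
A \emph{test} is a triple $\tau=(t,i,j)\in[k]\times[b]\times[b]$. Let $U\subseteq[k]$, and suppose that points $z^\tau\in Q$ are given for some of the tests with $t\in U$. For $r\in[m]$ define
$$\varphi_r(t,i)=\max\{j:\ z^{(t,i,j)}\text{ is given and }\sigma_r(z^{(t,i,j)})>0\},$$
with the convention $\varphi_r(t,i)=\infty$ if there is no such $j$.

We say that $r$ \emph{passes} block $t$ if every $i$ with $\varphi_r(t,i)\le\ell_t$ belongs to $S_t$. We say that $r$ \emph{covers} the pair $(t,i)\in U\times[b]$ if $\varphi_r(t,i)=\ell_t$ and $r$ passes every block in $U$. Both lower bounds find covered pairs in the following way.

\begin{claim}\label{cl:bridge}
Let $R\subseteq[m]$, and call $z^\tau$ \emph{tight} if $\sigma_r(z^\tau)=0$ for all $r\in R$. Suppose that every given $z^{(t,i,j)}$ with $i\notin S_t$ and $j\le\ell_t$ is tight. If $(t,i)$ is a pair such that $z^{(t,i,\ell_t)}$ is given and not tight, while every given $z^{(t,i,j)}$ with $j>\ell_t$ is tight, then $(t,i)$ is covered.
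\end{claim}
\begin{proof}
By the first assumption, every $r\in R$ passes every block in $U$. Choose $r\in R$ with $\sigma_r(z^{(t,i,\ell_t)})>0$. Then $\varphi_r(t,i)=\ell_t$.
\end{proof}

The next claim is a rectangle covering bound in the sense of Yannakakis~\cite{Yan}. It must allow for one inequality to serve many blocks, and its failure probability must be exponentially small. We obtain the latter by the conditioning device of~\cite{GLMWZ}.

\begin{claim}\label{cl:cover}
Fix $U$ and the points $z^\tau$, and then draw $\alpha_t$, $t\in U$, independently from $\mu$. The probability that at least $kb/128$ pairs are covered is at most $(2/3)^{k/256}$.
\end{claim}
\begin{proof}
Let $A$ be this event, and assume $\Pr[A]>0$. Choose $J\subseteq U$ and a value $a_J$ of $\alpha_J=(\alpha_t)_{t\in J}$ to maximize $(2/3)^{|J|}\Pr[A\mid\alpha_J=a_J]$. Comparison with $J=\emptyset$ gives $\Pr[A]\le(2/3)^{|J|}$. It therefore suffices to prove $|J|\ge k/256$.

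Let $\nu$ be the distribution of the types conditioned on $A$ and on $\alpha_J=a_J$. By maximality and Bayes' rule,
\begin{equation}\label{dense}
\Pr\nolimits_\nu[\alpha_I=a_I]\le(3/2)^{|I|}\Pr[\alpha_I=a_I]\quad\text{for all } I\subseteq U\setminus J\text{ and all } a_I.
\end{equation}

Fix $r$. Let $I$ be the set of blocks in $U\setminus J$ on which $\varphi_r$ takes some finite value, and let $u=|I|$. If $t\in I$ is neutral, then $r$ does not pass $t$. So under $\mu$ it passes $t$ with probability at most $1/2$.

For $t\in I$, let $c_\ell$ be the number of $i$ with $\varphi_r(t,i)=\ell$. Put $Y_t=c_{\ell_t}$ if $r$ passes $t$, and $Y_t=0$ otherwise. Under $\mu$,
$$\mathbb E[Y_t]=\frac1{2b}\sum_{\ell=1}^b c_\ell\,2^{-(c_1+\dots+c_\ell)}\le\frac1{2b}\sum_{c\ge1}2^{-c}=\frac1{2b}.$$
The number of pairs in blocks outside $J$ that $r$ covers is at most
$$\sum_{t\in I}Y_t\prod_{t'\in I\setminus\{t\}}\mathbf 1[r\text{ passes } t'],$$
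which is a nonnegative function of $\alpha_I$. By \eqref{dense}, its expectation under $\nu$ is at most
$$\Big(\frac32\Big)^u\cdot u\cdot\frac1{2b}\cdot\Big(\frac12\Big)^{u-1}=\frac{u\,(3/4)^u}{b}\le\frac2b.$$
Under $\nu$, at least $kb/128$ pairs are always covered. Summing over $r$ and using \eqref{param}, we obtain
$$\frac{kb}{128}\le|J|\,b+\frac{2m}{b}\le|J|\,b+\frac{kb}{256}.$$
Hence $|J|\ge k/256$.
\end{proof}

\subsection{Leaves of a small tree}
Given the types, we draw a random plan $\hat z$. Independently for each block $t$, choose one of three \emph{modes}, each with probability $1/3$, and then choose $P_t$ as follows.
\begin{enumerate}[label=(\roman*)]
\item $P_t=P^0$.
\item $P_t$ is the union of $\{b+\ell_t+1,\dots,2b\}$ and a uniformly random subset of $[b+\ell_t]\setminus S_t$.
\item $P_t$ consists of a uniformly random $i\in S_t$ and an independent uniformly random subset of $\{b+\ell_t+1,\dots,2b\}$. If $S_t=\emptyset$, take $P^0$ instead.
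\end{enumerate}
By Claim~\ref{cl:opt}, every possible value of $\hat z$ is optimal.

Consider a general tree that branches on $y$ and solves the instance. Let $\mathcal N$ be a leaf containing a possible value of $\hat z$. The linear program at $\mathcal N$ has value $0$. By duality,
\begin{equation}\label{dual}
\sum_{t=1}^kg_t(x,y)=\sum_{r=1}^m\lambda_r\sigma_r(z)+H(y)\quad\text{for all } z=(x,y,w)\in Q,
\end{equation}
where $\lambda\ge0$ and $H$ is an affine function that is nonnegative whenever $y$ satisfies the branching constraints of $\mathcal N$. Fix one such identity for each of these leaves.

At every optimal plan, \eqref{dual} gives $H\le0$. Hence $H=0$ at the optimal plans in $\mathcal N$. On our plans, $H$ equals a constant plus $\sum_th_t(P_t)$, where $h_t$ is linear in the incidence vector of $P_t$. Call a possible pattern of block $t$ \emph{maximal} if it maximizes $h_t$ among the possible patterns of that block. The possible values of $\hat z$ form a product over the blocks. So if $\hat z$ lies in $\mathcal N$, then all its patterns are maximal.

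Call block $t$ \emph{good} for $\mathcal N$ if $P_t$ is maximal with probability greater than $5/6$, and \emph{bad} otherwise. By independence,
\begin{equation}\label{bad}
\Pr[\hat z\text{ lies in }\mathcal N]\le(5/6)^{\text{number of bad blocks for }\mathcal N}.
\end{equation}

\begin{claim}\label{cl:good}
Let $t$ be good. Then $h_t(P^{ij})=h_t(P^0)$ for all $i\notin S_t$ and $j\le\ell_t$. Moreover, at least half of the $i\in S_t$ satisfy $h_t(P^{ij})=h_t(P^0)$ for all $j\ge\ell_t$.
\end{claim}
\begin{proof}
In each mode, $P_t$ is maximal with probability greater than $1/2$. A nonconstant linear function takes any given value on at most half of the vertices of a cube. Applied to mode (ii), this shows that $h_t$ has zero coefficients on $[b+\ell_t]\setminus S_t$, and that all patterns of this mode are maximal. These include $P^0$, and $P^{ij}$ for $i\notin S_t$, $j\le\ell_t$.

Now let $S_t\ne\emptyset$ and consider mode (iii). For some choice of $i$, more than half of the resulting patterns are maximal. So $h_t$ also has zero coefficients on $\{b+\ell_t+1,\dots,2b\}$. Whether a pattern of mode (iii) is maximal therefore depends only on $i$, and more than half of the $i\in S_t$ give maximal patterns. For such an $i$ and any $j$, the pattern $P^{ij}$ differs from the maximal pattern $\{i\}$ only in positions $b+1,\dots,2b$, where all coefficients are zero.
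\end{proof}

We now complete the proof. Let $T=2^{\gamma n^2/m}$. For each vector of types whose instance is solved by a tree with at most $T$ leaves, fix one such tree. Choose a constant $0<\eta\le1/48$ such that, for every $k$, at most $(3/2)^{k/512}$ subsets of $[k]$ have size at most $\eta k$. The entropy bound on binomial sums provides one.

Draw the types and then $\hat z$. Let $V$ be the set of blocks in mode (i). For $t\in V$, let $z^{(t,i,j)}$ be the plan obtained from $\hat z$ by changing the pattern of block $t$ to $P^{ij}$. Consider three events.
\begin{enumerate}[label=$E_\arabic*$:]
\item There is a tree with at most $T$ leaves, and the leaf containing $\hat z$ has more than $\eta k$ bad blocks. By \eqref{bad}, $\Pr[E_1]\le T(5/6)^{\eta k}$.
\item $\sum_{t\in V}|S_t|<kb/24$. The blocks contribute independent terms in $[0,b]$ with mean $b/12$. By Hoeffding's inequality, $\Pr[E_2]\le \exp(-k/288)$.
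\item For some $U\subseteq V$ with $|V\setminus U|\le\eta k$, at least $kb/128$ pairs are covered with respect to $U$ and the points $z^{(t,i,j)}$, $t\in U$. Condition on the modes and on $\hat z$. This fixes these points. The types in $V$ remain independent with distribution $\mu$, because $P^0$ does not depend on the type. Claim~\ref{cl:cover} and a union bound over $U$ give $\Pr[E_3]\le(2/3)^{k/512}$.
\end{enumerate}

Suppose that there is a tree with at most $T$ leaves and that neither $E_1$ nor $E_2$ occurs. Take the leaf containing $\hat z$. Let $U$ be the set of its good blocks in $V$, and let $R=\{r:\lambda_r>0\}$.

For every test $\tau=(t,i,j)$ with $t\in U$ that is listed in Claim~\ref{cl:good}, the function $H$ has the same value at $z^\tau$ as at $\hat z$, namely $0$. So \eqref{dual} reads $g_t(z^\tau)=\sum_r\lambda_r\sigma_r(z^\tau)$, and $z^\tau$ is tight exactly when $g_t(z^\tau)=0$. By Claims~\ref{cl:opt}, \ref{cl:bridge} and~\ref{cl:good}, the number of covered pairs is at least
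$$\frac12\sum_{t\in U}|S_t|\ge\frac12\Big(\frac{kb}{24}-\eta kb\Big)\ge\frac{kb}{96}.$$
Thus $E_3$ occurs.

Consequently, a tree with at most $T$ leaves exists with probability at most
$$T(5/6)^{\eta k}+\exp(-k/288)+(2/3)^{k/512}.$$
By \eqref{param}, for small $\gamma$ each term is at most $T^{-3}$. Since $T\ge2$, the sum is less than $1/T$. This proves Theorem~\ref{thm:1}. \qed

\begin{remark}
The blocks need not belong to the same item. For $\kappa$ independent items with $n$ periods each, take $b=\lceil3072\,m/(\kappa n)\rceil$ and $k=\kappa\lfloor n/(2b+1)\rfloor$. The same proof gives more than $2^{\gamma\kappa^2n^2/m}$ leaves whenever $\kappa n\le m\le\gamma\kappa n^2$. So $O(\kappa n^2)$ inequalities solve the multi-item problem at the root, while a constant factor fewer force $2^{\Omega(\kappa)}$ nodes.
\end{remark}

\section{Proof of Theorem~\ref{thm:2}}

Divide $[n]$ into consecutive intervals $B_1,\dots,B_k$ of length at most $b$, where now $k=\lceil n/b\rceil$. We use three kinds of nonnegative variables. For $i\le j$ in the same interval, $w_{ij}$ is the fraction of $d_j$ produced in period $i$. The variable $v_j$ is the fraction of $d_j$ produced in earlier intervals, and $u_i$ is the amount produced in period $i$ for later intervals. Add to \eqref{ls} the equation $y_1=1$ and
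\begin{subequations}
\begin{align}
&v_j+\sum_iw_{ij}=1,\qquad w_{ij}\le y_i,\label{loc}\\
&x_i=u_i+\sum_jd_jw_{ij},\label{link}\\
&\sum_{i\in B_1\cup\dots\cup B_{t-1}}u_i\ \ge\sum_{j\in B_1\cup\dots\cup B_t}d_jv_j\qquad\text{for } t\in[k].\label{carry}
\end{align}
\end{subequations}
The size is $O(nb)$. Every point of $X$ extends to a feasible solution, by assigning production to demand in first-in first-out order.

The tree determines, for each $t<k$, a period $a_t$ of least unit cost among the setups in $B_1\cup\dots\cup B_t$. Put $a_0=1$. For $t=1,\dots,k-1$, list the periods $i\in B_t$ with $p_i<p_{a_{t-1}}$ in nondecreasing order of $p_i$. Branch on their variables $y_i$ in this order, and stop as soon as one is fixed to $1$. Let $a_t$ be that period, or put $a_t=a_{t-1}$ if all are fixed to $0$. Each stage has at most $b+1$ outcomes, so there are at most $(b+1)^{k-1}\le(b+1)^{n/b}$ leaves. The following claim completes the proof.

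\begin{claim}
The linear program at each leaf has value at least the optimal value of \eqref{ls}.
\end{claim}
\begin{proof}
Let $t\ge2$. At the leaf, every $i\in B_1\cup\dots\cup B_{t-1}$ with $p_i<p_{a_{t-1}}$ has $y_i=0$, and hence $u_i=0$. By \eqref{carry}, we can go through the intervals in order and supply the amounts $d_jv_j$, $j\in B_t$, from unused amounts $u_i$ in earlier intervals. Therefore
$$\sum_ip_iu_i\ge\sum_{t\ge2}p_{a_{t-1}}\sum_{j\in B_t}d_jv_j.$$
By \eqref{link}, the value at the leaf is at least $\sum_t\theta_t$, where
$$\theta_t=\min\ \sum_{i\in B_t}f_iy_i+\sum_{i\le j\text{ in } B_t}p_id_jw_{ij}+p_{a_{t-1}}\sum_{j\in B_t}d_jv_j.$$
Here the minimum is subject to \eqref{loc}, the bounds on the variables, and the fixings of the leaf in $B_t$. For $t=1$ we also require $v=0$.

Up to a constant in the objective, this is the facility location relaxation of a lot-sizing problem on $B_t$. For $t\ge2$ that problem has one extra first period, with a forced setup and unit cost $p_{a_{t-1}}$. Krarup and Bilde~\cite{KB} (see also~\cite{PW}) proved that this relaxation has an optimal solution with $y$ integral, for all unit and setup costs. The fixings define a face of its feasible region, so they can be enforced by adding large positive or negative amounts to the setup costs. Thus each $\theta_t$ is attained with $y$ integral.

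Combine these solutions, producing $d_jv_j$ for $j\in B_t$ in period $a_{t-1}$. The fixings guarantee a setup in that period. We obtain a point of $X$ of cost $\sum_t\theta_t$, which proves the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:3}}

The proof of Theorem~\ref{thm:1} changed a plan in one block and used the linearity of $H$ in $y$. An additional binary variable may record, say, a parity of the whole plan, so this argument is no longer available. Instead we change many blocks at once, and arrange that all but one of them are neutral.

We use two known ideas. The first is to record only those branchings that lead to the smaller subtree, as in the conversion of decision trees to decision lists~\cite{Blum}. The second is to approximate set families by spread families, as in~\cite{LMMPZ,KZ}. We also need the following form of the theorem of Frankston, Kahn, Narayanan and Park~\cite[Theorems 1.1 and 1.6]{FKNP}.

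\begin{quote}
\emph{There is an absolute constant $K$ with the following property. Let $s\ge 2$, and let $Z$ be a random subset of a finite set with $|Z|\le s$ and $\Pr[I\subseteq Z]\le q^{|I|}$ for all $I$. Suppose $Kq\log s\le1$. Then a set that includes each element independently with probability $Kq\log s$ contains some possible value of $Z$ with probability at least $1/2$.}
\end{quote}

We keep $b$, $k$, the blocks, the fixed extensions of plans, and Claims~\ref{cl:opt}--\ref{cl:cover} from Section~\ref{sec:1}. Let $N=kb^2$ be the number of tests, and put
$$\rho=\frac{\delta n}{\sqrt m\,\log^2n}\ge1,\qquad s=\lceil6\rho\log n\rceil.$$
By \eqref{param},
\begin{equation}\label{small}
(s\log n)^2\le49\,\delta^2n^2/m\le10^6\delta^2k.
\end{equation}
Hence for small $\delta$ the number $k$ is large and $s\le k$. Also $m+1\le n^2$ and $N+1\le n^2$.

Let $\Omega$ be the family of all sets $\omega$ of $s$ tests in distinct blocks. We identify $\omega$ with the plan that has pattern $P^{ij}$ in block $t$ for each $(t,i,j)\in\omega$, and pattern $P^0$ in the other blocks.

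Fixing a binary variable sets one of the $m$ inequalities to equality. A \emph{record} is a set $F\subseteq[m]$ with $|F|\le\rho$. There are at most $(m+1)^\rho\le n^{2\rho}$ records. Let $\Omega_F$ be the set of $\omega\in\Omega$ with $\sigma_r(\omega)=0$ for all $r\in F$.

Call a nonempty family $\mathcal B\subseteq\Omega$ \emph{spread with core} $C$ if $|C|\le s/2$, every member of $\mathcal B$ contains $C$, and every set $D$ of tests disjoint from $C$ is contained in at most a fraction $(2s/N)^{|D|}$ of the members.

\begin{claim}\label{cl:G}
There is $G\subseteq\Omega$ with $|G|\ge|\Omega|/2$ such that, for every record $F$, every member of $G\cap\Omega_F$ belongs to a spread family contained in $G\cap\Omega_F$.
\end{claim}
\begin{proof}
We first show that any $\mathcal A\subseteq\Omega$ with $|\mathcal A|\ge2^{-s/2}|\Omega|$ contains a spread family. Let $\omega$ be uniform in $\Omega$, and choose $C$ to maximize $2^{-|C|}\Pr[\omega\in\mathcal A\mid C\subseteq\omega]$. Comparison with $C=\emptyset$ gives $|C|\le s/2$. For $D$ disjoint from $C$, maximality and Bayes' rule give
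$$\Pr[D\subseteq\omega\mid\omega\in\mathcal A,\ C\subseteq\omega]\le2^{|D|}\Pr[D\subseteq\omega\mid C\subseteq\omega]\le(2s/N)^{|D|}.$$
So the members of $\mathcal A$ containing $C$ form a spread family.

Start with $G=\Omega$. As long as some record $F$ and some $\omega\in G\cap\Omega_F$ violate the required property, delete $\omega$ from $G$ and charge it to $F$.

The plans charged to $F$ contain no spread family. Indeed, just before the first member of such a family was deleted, the whole family lay in $G\cap\Omega_F$, so that member could not have been charged to $F$. Hence the deleted fraction of $\Omega$ is at most $n^{2\rho}2^{-s/2}\le n^{-\rho}\le1/2$.
\end{proof}

Call $(F,C)$ a \emph{state} if $F$ is a record and $G\cap\Omega_F$ contains a spread family with core $C$. Fix one such family $\mathcal B(F,C)$ for each state. There are at most $n^{2\rho}(N+1)^{s/2}\le n^{2s}$ states. None of these objects depends on the costs.

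Call a test $\tau\notin C$ \emph{frequent} for the state if at least a fraction $s/(4N)$ of the members of $\mathcal B(F,C)$ contain it. Over all tests outside $C$, these fractions sum to at least $s/2$, and each is at most $2s/N$. The tests that are not frequent contribute at most $s/4$. So every state has at least $N/8$ frequent tests.

We now choose the instance. Let $W\subseteq[k]$ include each block independently with probability $1/2$. Make the blocks in $W$ neutral, and draw the types of the blocks in $U=[k]\setminus W$ independently from $\mu$.

\begin{claim}\label{cl:W}
With probability at least $1-n^{-s}$, the set $W$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item Some member of $G$ has all its tests in blocks of $W$.
\item For every state $(F,C)$ and every test $\tau$ frequent for it, some member of $\mathcal B(F,C)$ contains $\tau$ and has all its tests outside $C\cup\{\tau\}$ in blocks of $W$.
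\end{enumerate}
\end{claim}
\begin{proof}
Put $q=16s/k$. For (b), choose $\omega$ uniformly among the members of $\mathcal B(F,C)$ that contain $\tau$, and let $Z$ be the set of blocks of $\omega\setminus(C\cup\{\tau\})$. For nonempty $I\subseteq[k]$, summing over the choices of one test in each block of $I$ gives
$$\Pr[I\subseteq Z]\le b^{2|I|}\,\frac{(2s/N)^{|I|+1}}{s/(4N)}=8\Big(\frac{2s}k\Big)^{|I|}\le q^{|I|}.$$
For (a), let $Z$ be the set of blocks of a uniform member of $G$. For nonempty $I$ we have $\Pr[I\subseteq Z]\le2(s/k)^{|I|}\le q^{|I|}$.

By \eqref{small}, $\lceil4s\log n\rceil\,Kq\log s\le1/2$ for small $\delta$. So $W$ can be coupled to contain $\lceil4s\log n\rceil$ independent random sets, each including every block independently with probability $Kq\log s$. By the theorem quoted above, each single requirement in (a) and (b) fails with probability at most $n^{-4s}$. There are at most $n^{2s}N+1\le n^{3s}$ requirements.
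\end{proof}

Suppose $W$ has these properties. For each state, and each of its frequent tests $\tau$ in a block of $U$, let $z^\tau$ be a plan given by (b). Make these choices using $W$ only. We claim that with positive probability $W$ satisfies (a) and (b), and every state also satisfies the following.
\begin{enumerate}[label=(\alph*),start=3]
\item Fewer than $kb/128$ pairs are covered with respect to $U$ and the points $z^\tau$ of the state.
\item At least $kb/128$ pairs $(t,i)$ are such that $t\in U$, $i\in S_t$, and $(t,i,\ell_t)$ is frequent.
\end{enumerate}
Fix a state. Given $W$, property (c) fails with probability at most $(2/3)^{k/256}$ by Claim~\ref{cl:cover}. For (d) we do not condition on $W$. Each frequent test $(t,i,j)$ has $t\in U$, $i\in S_t$ and $\ell_t=j$ with probability $1/(8b)$. So the count in (d) has mean at least $kb/64$. It is a sum of $k$ independent terms in $[0,b]$, so (d) fails with probability at most $\exp(-2k/128^2)$.

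By \eqref{small}, there are at most $n^{2s}\le2^{2\cdot10^6\delta^2k}$ states. For small $\delta$, a union bound therefore gives an instance satisfying (a)--(d). Fix such an instance.

\begin{claim}\label{cl:walk}
If a simple tree with at most $2^\rho$ leaves solves the instance, then there are a record $F$ and a leaf $\mathcal N$ such that $G\cap\Omega_F$ contains an optimal plan, and all optimal plans in $G\cap\Omega_F$ lie in $\mathcal N$.
\end{claim}
\begin{proof}
We walk down the tree, maintaining a set $F$ such that the optimal plans of $G$ in the current node are exactly the optimal plans in $G\cap\Omega_F$, and there is at least one. This holds at the root with $F=\emptyset$. Indeed, the plan in (a) is optimal, since $g_t$ vanishes on every test pattern in a neutral block.

At an internal node, consider a child whose subtree has at most half of the leaves below the node. If this child contains an optimal plan of $G$, move to it and add its fixing to $F$. Otherwise all optimal plans of $G$ in the node lie in the other child, and we move there without changing $F$. The first kind of move occurs at most $\rho$ times, so $F$ is a record.
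\end{proof}

Suppose such a tree exists, and take $F$ and $\mathcal N$ from Claim~\ref{cl:walk}. The feasible region at $\mathcal N$ is a face of $Q$. So the set $\Phi$ of optimal solutions of its linear program is a face of $Q$ as well, and we can write
$$\Phi=\{z\in Q:\ \sigma_r(z)=0\text{ for all } r\in R\}$$
for some $R\subseteq[m]$. The value at $\mathcal N$ is the optimal value of the instance. Hence a plan in $G\cap\Omega_F$ lies in $\Phi$ if and only if it is optimal.

Take an optimal $\omega\in G\cap\Omega_F$. By Claim~\ref{cl:G} there is a state $(F,C)$ with $C\subseteq\omega$. Consider a point $z^\tau$ of this state, where $\tau=(t,i,j)$. Each block $t'\ne t$ has the same pattern as in $\omega$, or has the base pattern, or is neutral and has a test pattern. In all three cases $g_{t'}(z^\tau)=0$.

Since $z^\tau\in G\cap\Omega_F$, it is tight for $R$ exactly when $g_t(z^\tau)=0$. By Claims~\ref{cl:opt} and~\ref{cl:bridge}, every pair counted in (d) is covered. This contradicts (c) and proves Theorem~\ref{thm:3}. \qed

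\begin{remark}\label{rem:both}
Theorem~\ref{thm:3} is false for general trees. Take unit demands and write each $x_i$ in binary, which gives a formulation of size $O(n\log n)$. By~\cite{BVW} and linear programming duality, for any costs some $2n$ or fewer $(\ell,S)$ inequalities close the gap of \eqref{ls}. They have integer coefficients in the binary variables. As in~\cite{SP,BCDJ}, branch on each in turn: either it holds, or it is violated by at least $1$. On the violated side, branch on $y_i$, $i\in S$, in increasing order until one is fixed to $1$. By the first paragraph of the proof of Claim~\ref{cl:opt}, the resulting $|S|+1$ leaves are infeasible. The whole tree has $O(n^2)$ leaves.
\end{remark}

\end{document}
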